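# On Arm-Acquiring Bandit Problems with Uncertain Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classical multi-armed bandit problem it is optimal to operate the project with the largest Gittins index. In the arm-acquiring variant new projects keep arriving, and the optimal index depends on the law of the arrivals. Robust versions of these problems address doubt about the transition probabilities. In this paper we ask what can be guaranteed when the arrival law is in doubt. For nonnegative rewards, we show that the classical Gittins policy, which uses no model of the arrivals, earns at least $1/K\approx0.76$ of the optimal reward under every arrival law. Here $K$ is defined by an ordinary differential equation. We then let nature choose a new arrival law at every stage, subject to a penalty such as relative entropy. The same policy earns at least $2-2\log2\approx0.61$ of what the player could earn if nature had to announce one law and keep it. Both constants are best possible for this policy. An extension to the tax problem is also given.

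## 1 Introduction

### 1.1 Multi-armed Bandit Problem

A project is a Markov chain on a finite set $\mathbb X$. When a project in state $u$ is operated, it pays $r(u)\ge0$ and moves to a state $u'$ with known law $\kappa^u$. At most one project is operated at each stage, the others do not move, and rewards are discounted by $\alpha\in(0,1)$. Gittins [5] showed that it is optimal to operate a project whose state has the largest index

$$g(x)=\sup_{\tau\ge1}\frac{\mathbb E_x\sum_{t<\tau}\alpha^t r(X_t)}{\mathbb E_x\sum_{t<\tau}\alpha^t},\tag{1.1}$$

where $\tau$ ranges over stopping times. Throughout, the **Gittins policy** is the policy that uses (1.1), with ties broken in any way. Whittle [14] proved its optimality by means of a retirement option, and Weber [13] by means of prevailing charges. We will use both devices.

### 1.2 Arm-Acquiring Bandit Problem

Nash [11] and Whittle [15] allowed new projects to arrive. Following Whittle [15] and Yu [16], we describe a collection of projects by its state vector $n\in\mathbb N^{\mathbb X}$, and we write $e(x)$ for one project in state $x$.

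The player starts with a stock $n$. At the beginning of each stage $t=0,1,\dots$ a batch $w_t\in\mathbb N^{\mathbb X}$ is added, and the batches are independent with common law $q$. The player then operates a project, or idles for no reward. We multiply all discounted totals by $1-\alpha$. Let $V(n,q)$ be the optimal expected reward and $J(n,q)$ that of the Gittins policy.

Whittle [15] showed that $V(n,q)$ is attained by an index policy, but his index depends on $q$. The cost of ignoring arrivals has been studied in particular regimes. Lai and Ying [8] showed that, under stability assumptions, a fixed problem with arrivals is asymptotically equivalent to the problem without them as $\alpha\to1$. Fay and Glazebrook [4] evaluated a "no arrivals" heuristic for scheduling, gave cases in which it is optimal, and found that it does well when arrivals are rare or good arrivals are frequent. For the different objective of weighted completion time with release dates, Megow and Vredeveld [10] obtained a factor of 2 with Gittins-based policies. We know of no earlier bound on $J/V$ that holds for all projects, arrival laws and discount factors.

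## 2 Formulation

### 2.1 Robust Bandit Problems

In the robust bandit problems of Caro and Das Gupta [1] and Kim and Lim [7], an adversary called nature perturbs the transition probabilities; see also Cohen and Treetanthiploet [2]. Yu [16] added arrivals. In the formulation given there, $q$ is known and nature chooses product measures $\nu^u\times q$. However, the Bellman equation [16, (3.2)] takes its infimum over all joint laws $p^u\ll\kappa^u\times q$, which lets nature change the arrivals as well.

This second power has no counterpart without arrivals, and we study it on its own. We trust the transition probabilities and ask **how much nature can gain against the Gittins policy by controlling the arrivals.**

### 2.2 Uncertain Arrivals

The simplest possibility is that nature chooses $q$ once and does not reveal it. The relevant quantity is then the worst case of $J(n,q)/V(n,q)$.

In the dynamic game, nature observes the history before each stage $t$, chooses the law $q_t$ of $w_t$, and pays the player a penalty $\chi(q_t)$. If $u_t$ is the state operated, the payoff is

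$$(1-\alpha)\,\mathbb E\sum_{t\ge0}\alpha^t\big(r(u_t)+\chi(q_t)\big).\tag{2.1}$$

In the spirit of variational preferences [9], we allow any function $\chi$ with values in $[0,\infty]$ that is not identically infinite. The main example is the *entropy penalty* $\chi(q)=\theta I(q\|\rho)$, where $\rho$ is a nominal arrival law, $\theta>0$, and $I$ is relative entropy. For bounded $f$ it satisfies [3, Proposition 1.4.2]

$$\mathbb E_qf+\theta I(q\|\rho)\ge-\theta\log\mathbb E_\rho e^{-f/\theta}.\tag{2.2}$$

**Definition 2.1.** *Let $J_\chi(n)$ be the infimum of (2.1) over nature's strategies when the player uses the Gittins policy. Let $V_\chi(n)$ be the supremum of the corresponding infimum over all policies. Let*

$$\overline V_\chi(n)=\inf_q\{V(n,q)+\chi(q)\}$$

*be the value when nature must announce one law and keep it.*

Clearly $J_\chi\le V_\chi\le\overline V_\chi$. We will find the exact worst cases of $J/V$ and $J_\chi/\overline V_\chi$.

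## 3 Properties of the Value Functions

For $\lambda\ge0$, let $\tau_x(\lambda)\in\{0,1,\dots,\infty\}$ be the number of plays until a project started at $x$ first has index at most $\lambda$. Let $\tau_n(\lambda)$ be the sum of these independent times over the projects in $n$. For $0\le\delta<1$ put

$$B_n(\lambda,\delta)=\mathbb E\,\delta^{\tau_n(\lambda)},\qquad 0^0=1,\quad\delta^\infty=0.$$

Then $B_{n+m}=B_nB_m$. The function $B_n$ is nondecreasing in both arguments, continuous and convex in $\delta$, and equal to $1$ for $\lambda\ge\max g$.

The convex function $p\mapsto\mathbb E_qB_w(\lambda,\alpha p)-p$ is nonnegative at $0$ and negative on $(1,1/\alpha)$. It therefore has a unique zero $Q_q(\lambda)\in[0,1]$, and

$$\mathbb E_qB_w(\lambda,\alpha p)\le p\quad\Longleftrightarrow\quad p\ge Q_q(\lambda).\tag{3.1}$$

Thus $Q_q$ is a nondecreasing step function, equal to $1$ for large $\lambda$. We write

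$$D_q=\frac{(1-\alpha)Q_q}{1-\alpha Q_q}.$$

We first recall the solution of the retirement problem for one project, from Whittle [14].

**Lemma 3.1.** *Let $W(x,\lambda)=\sup_{\tau\ge0}(1-\alpha)\mathbb E_x\sum_{t<\tau}\alpha^t(r(X_t)-\lambda)$. Then $W(x,\lambda)=0$ exactly when $\lambda\ge g(x)$, and*

$$W(x,\lambda)=(1-\alpha)(r(x)-\lambda)+\alpha\mathbb E\,W(x',\lambda)\qquad\text{for }\lambda\le g(x),\tag{3.2}$$

$$W(x,\lambda)=\int_\lambda^\infty\big(1-B_{e(x)}(\mu,\alpha)\big)\,d\mu.\tag{3.3}$$

*Proof.* By (1.1), the supremum restricted to $\tau\ge1$ has the sign of $g(x)-\lambda$. This gives the first claim, (3.2), and the optimality of $\tau_x(\lambda)$. Hence the convex function $W(x,\cdot)$ has slope $-(1-\mathbb E\alpha^{\tau_x(\lambda)})$ almost everywhere, which gives (3.3). □

The following upper bound combines Weber's argument [13] with a standard busy-period calculation.

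**Lemma 3.2.** *For all $n$ and $q$,*

$$V(n,q)\le\int_0^\infty\Big(1-B_n\big(\lambda,\alpha Q_q(\lambda)\big)D_q(\lambda)\Big)\,d\lambda.\tag{3.4}$$

*The bound holds even for a player who is told all the batches in advance.*

*Proof.* Define the *charge* $\gamma$ of a project as the smallest index it has had so far. Let $\gamma_t$ be the charge of the project operated at stage $t$, with $\gamma_t=0$ if the player idles. Let $\Sigma_t\ge0$ be the sum of $W(x,\gamma)$ over the projects present.

A new project adds $0$ to this sum. Lowering a charge to the current index does not change the sum either. So (3.2) gives, conditionally on the player's information,

$$(1-\alpha)(r(u_t)-\gamma_t)+\alpha\mathbb E\,\Sigma_{t+1}\le\Sigma_t.$$

Since $\Sigma_0=0$, the expected reward is at most

$$(1-\alpha)\mathbb E\sum_t\alpha^t\gamma_t=\int_0^\infty\Big(1-(1-\alpha)\mathbb E\sum_t\alpha^t\mathbf 1\{\gamma_t\le\lambda\}\Big)\,d\lambda.\tag{3.5}$$

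Fix $\lambda$, and sample the trajectory of every project in advance. A project that arrives in state $x$ offers exactly $\tau_x(\lambda)$ plays with charge above $\lambda$. Put $S_t=\sum_{j\le t}(1-\tau_{w_j}(\lambda))$ and $T_i=\min\{t:S_t=i\}$ for $i\ge1$. At least $S_t-\tau_n(\lambda)$ of the stages $0,\dots,t$ have charge at most $\lambda$. Hence the $i$th such stage comes no later than $T_{\tau_n(\lambda)+i}$.

The walk $S$ rises by at most one at each step, so $T_i+1$ is a sum of $i$ independent copies of $T_1+1$. With $Q=\mathbb E\alpha^{T_1}$ we get $\mathbb E\alpha^{T_i}=Q(\alpha Q)^{i-1}$. Conditioning on the first step gives $Q=\mathbb E_qB_w(\lambda,\alpha Q)$, so $Q=Q_q(\lambda)$. Therefore

$$(1-\alpha)\mathbb E\sum_t\alpha^t\mathbf 1\{\gamma_t\le\lambda\}\ge(1-\alpha)\mathbb E\sum_{i>\tau_n(\lambda)}Q(\alpha Q)^{i-1}=B_n(\lambda,\alpha Q)D_q(\lambda).$$

Substituting into (3.5) proves the lemma. □

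The next lemma is our main tool. It reflects the worst behavior a project can have, which is to pay nothing while its index grows by the factor $1/\alpha$ at each play.

**Lemma 3.3.** *Let $F,Q:(0,\infty)\to[0,1]$ be measurable. Suppose that $F$ is nondecreasing, equals $1$ for large $\lambda$, and satisfies $F(\lambda)=Q(\lambda)F(\lambda/\alpha)$. Write $\beta_n(\lambda)=B_n(\lambda,\alpha Q(\lambda))$. If*

$$\chi(q)+\frac1{1-\alpha}\int_0^\infty\beta_m(\lambda)F(\lambda/\alpha)\big(Q(\lambda)-\mathbb E_q\beta_w(\lambda)\big)\,d\lambda\ge0\tag{3.6}$$

*for every state vector $m$ and every law $q$, then*

$$J_\chi(n)\ge\Phi(n):=\int_0^\infty(1-\beta_nF)\,d\lambda\qquad\text{for every }n.$$

*Proof.* Put $\Psi(m)=\int_0^\infty(1-\beta_m(\lambda)F(\lambda/\alpha))\,d\lambda$. Condition (3.6) says that

$$(1-\alpha)\chi(q)+\mathbb E_q\Psi(m+w)\ge\Phi(m).\tag{3.7}$$

Let $u$ have the largest index in $m$, and write $g=g(u)$ and $m'=m-e(u)+e(u')$. We claim that

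$$(1-\alpha)r(u)+\alpha\mathbb E\,\Phi(m')\ge\Psi(m).\tag{3.8}$$

For $\lambda<g$ we have $\beta_m=\alpha Q\,\mathbb E\beta_{m'}$, so the integrand of $\alpha\mathbb E\Phi(m')-\Psi(m)$ equals $-(1-\alpha)$. For $\lambda\ge g$ we have $\beta_m=1$ and $\mathbb E\beta_{m'}\le1-k$, where

$$k(\lambda)=1-\mathbb E\,B_{e(u')}(\lambda,\alpha)\in[0,1].$$

It follows that

$$\begin{aligned}\alpha\mathbb E\,\Phi(m')-\Psi(m)&\ge-(1-\alpha)g+\alpha\int_g^\infty(1-F+kF)\,d\lambda-\alpha\int_{g/\alpha}^\infty(1-F)\,d\lambda\\&=\alpha\int_g^\infty\big(k-\mathbf 1_{[g,g/\alpha]}\big)F\,d\lambda.\end{aligned}$$

The factor in parentheses is nonpositive up to $g/\alpha$ and nonnegative afterwards. So replacing $F$ by the constant $F(g/\alpha)$, with $F(0)=0$, does not increase the last expression. Lemma 3.1 at $\lambda=g$ gives $\alpha\int_g^\infty k\,d\lambda=(1-\alpha)(g-r(u))$. The expression is therefore at least

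$$-F(g/\alpha)(1-\alpha)r(u)\ge-(1-\alpha)r(u),$$

which proves (3.8). For an empty system the corresponding identity is $\alpha\Phi(0)=\Psi(0)$.

Applying (3.7) and (3.8) alternately proves the lemma, since $\Phi$ is bounded. □

It remains to compare the two bounds. As in the i.i.d. prophet inequality of Kertz [6], the constant comes from a differential equation.

**Definition 3.4.** *Let $z$ be the continuous function on $[0,1]$ that satisfies $z(0)=0$, $z(a)\ge2a-a^2$, and*

$$z'(a)=\frac{2(1-a)z(a)}{z(a)-a^2},\qquad0<a<1.\tag{3.9}$$

*We set $K=z(1)$.*

To see that $z$ is well defined, replace $z$ by $\max\{z,2a-a^2\}$ on the right of (3.9). The right side then becomes continuous and nonincreasing in $z$, and it lies between $2-2a$ and $2-a$. So there is a unique solution starting at $0$. It is strictly increasing and satisfies $2a-a^2\le z\le2a-a^2/2$.

**Remark.** *Numerical integration gives $K\approx1.31$, and the bounds $1.28<K\le4/3$ can be checked by hand. The upper bound on $z$ gives $K\ge\int_0^1\frac{2(1-a)(4-a)}{4-3a}\,da>1.28$. The polynomial $P=2a-a^2/2-a^4/6$ has $P(1)=4/3$, and it is a supersolution because*

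$$(P-a^2)P'-2(1-a)P=\tfrac{a^3}{18}\Big(2\big(a^2-\tfrac12\big)^2+17a^2-24a+\tfrac{17}2\Big)\ge0.$$

**Lemma 3.5.** *Let $Q:(0,\infty)\to[0,1]$ be nondecreasing and equal to $1$ for large $\lambda$. Put $D=(1-\alpha)Q/(1-\alpha Q)$ and $F(\lambda)=\prod_{t\ge0}Q(\alpha^{-t}\lambda)$. Then*

$$\int_0^\infty(1-D)\,d\lambda\le K\int_0^\infty(1-F)\,d\lambda.$$

*Proof.* For $f\in[0,1]$ define $G(f)=(1-a)^2$, where $z(a)=Kf$. Then $G(0)=1$ and $G(1)=0$, and (3.9) gives $G'(f)=a^2/f-K$. For $h\ge0$ we have $(1-a)^2+a^2h\ge h/(1+h)$. Taking $h=(v-f)/f$, we obtain

$$G(f)+\big(G'(f)+K\big)(v-f)\ge\frac{v-f}{v}\qquad\text{for }v\ge f>0.\tag{3.10}$$

Fix $\lambda$, and write $f_-=F(\lambda)$, $f_+=F(\lambda/\alpha)$ and $L=\alpha\log(1/\alpha)$. We claim that

$$G(f_+)-\alpha G(f_-)+KL\,\frac{f_+-f_-}{1-\alpha}\ge L\,(1-D(\lambda)).\tag{3.11}$$

If $f_+=0$, this follows from $1-\alpha\ge L$. Otherwise put $v=(f_+-\alpha f_-)/(1-\alpha)$, so that $D(\lambda)=f_-/v$. The path

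$$f(y)=v-\frac{\alpha(v-f_-)}{y},\qquad\alpha\le y\le1,$$

runs from $f_-$ to $f_+$ and satisfies $yf'=v-f$. Along it, the left side of (3.10) equals $(yG(f))'+K(v-f)$. Also

$$\int_\alpha^1(v-f)\,dy=L(v-f_-)=L\,\frac{f_+-f_-}{1-\alpha}.$$

Integrating (3.10) along the path therefore gives (3.11).

Now integrate (3.11) over $\lambda>0$. The two terms containing $G$ cancel by a change of variable, and $\int(f_+-f_-)\,d\lambda=(1-\alpha)\int(1-F)\,d\lambda$. □

## 4 The Gittins Policy under Uncertain Arrivals

All our extremal examples are built from the following projects.

**Definition 4.1.** *The* investment *states are $x_0,\dots,x_N$. For $j\ge1$, the state $x_j$ pays $0$ and moves to $x_{j-1}$. The state $x_0$ is absorbing and pays $1$. The* safe *states $s_0,\dots,s_N$ are absorbing, and $s_j$ pays $\alpha^{j+1}$. We say that $x_j$, $s_j$ and the* pair *$e(x_j)+e(s_j)$ have* level *$\alpha^j$.*

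Here $g(x_j)=\alpha^j>g(s_j)=\alpha^{j+1}$, so the Gittins policy prefers an investment to a safe project of the same level.

### 4.1 A Fixed Arrival Law

**Theorem 4.2.** *For every discount factor, every stock $n$ and every arrival law $q$,*

$$J(n,q)\ge\frac1K\,V(n,q).$$

*No larger constant is valid for all problems, even if the transitions are deterministic.*

*Proof.* (1) *The inequality.* Let $\chi$ be $0$ at $q$ and infinite elsewhere. Take $Q=Q_q$ and $F(\lambda)=\prod_{t\ge0}Q(\alpha^{-t}\lambda)$. The integrand in (3.6) vanishes for the law $q$, so Lemmas 3.2 and 3.3 give

$$V(n,q)\le\int_0^\infty(1-\beta_nD_q)\,d\lambda,\qquad J(n,q)\ge\int_0^\infty(1-\beta_nF)\,d\lambda.$$

The nondecreasing step function $\beta_n$ is a convex combination of indicators $\mathbf 1_{[y,\infty)}$ with $y\ge0$. Multiplying $Q$ by such an indicator multiplies both $D_q$ and $F$ by it. The inequality follows by applying Lemma 3.5 to each $Q\mathbf 1_{[y,\infty)}$ and averaging.

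(2) *Sharpness.* The map

$$a\mapsto\lambda=\exp\Big(-\int_a^1\frac{2t}{z(t)-t^2}\,dt\Big)$$

is an increasing bijection from $[0,1]$ onto an interval $[y_0,1]$. Its integrand is bounded, so $y_0>0$. Let $a(\lambda)$ be the inverse, extended by $0$ below $y_0$ and by $1$ above $1$. Put $h=(1-a)/a$, which is nonincreasing. By (3.9),

$$\frac{dz}{z}=h\,\frac{d\lambda}{\lambda}\quad\text{on }(y_0,1),\qquad\lambda\,dz+d\big[\lambda(1-a)^2\big]=(1-a)\,d\lambda\quad\text{on }(0,1).$$

Integrating these identities gives

$$F_*(\lambda):=\exp\Big(-\int_\lambda^\infty\frac{h(\mu)}{\mu}\,d\mu\Big)=\frac{z(a(\lambda))}{K},\qquad\int_0^1(1-a)\,d\lambda=K\int_0^1(1-F_*)\,d\lambda.\tag{4.1}$$

Let $Y_0,Y_1,\dots$ be independent with distribution function $Q=1/(1+(1-\alpha)h)$. Start with no stock, and let $w_t$ be the pair whose level $\alpha^{j_t}$ is $Y_t$ rounded down to a power of $\alpha$. Since $Y_t\ge y_0$, finitely many states suffice.

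The Gittins policy always operates the most advanced investment. It first earns a reward at stage $\min_t(t+j_t)$, and earns $1$ at every stage from then on. Hence $J\le\mathbb E\max_t\alpha^tY_t$. Since $1-\alpha\le\log(1/\alpha)$, the distribution function of this maximum satisfies

$$\prod_{t\ge0}Q(\alpha^{-t}\lambda)\ge\exp\Big(-(1-\alpha)\sum_{t\ge0}h(\alpha^{-t}\lambda)\Big)\ge F_*(\alpha\lambda).$$

Thus $J\le\alpha^{-1}\int_0^1(1-F_*)\,d\lambda$.

A player who operates the best safe project earns at least $\alpha^2\max_{i\le t}Y_i$ at stage $t$. Since $(1-\alpha)\sum_t\alpha^tQ^{t+1}=a$, this gives $V\ge\alpha^2\int_0^1(1-a)\,d\lambda$. By (4.1), $J/V\le\alpha^{-3}/K$, and we let $\alpha\to1$. □

**Remark.** *There is no such guarantee for individual arrival sequences. Start with $x_N$, and let $s_{N-t}$ arrive at each stage $t<N$. The Gittins policy earns $\alpha^N$, while operating the new arrivals earns at least $N(1-\alpha)\alpha^{N+1}$. For every fixed $\alpha$, the ratio tends to $0$ as $N\to\infty$.*

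### 4.2 Arrivals Controlled by Nature

In the dynamic game nature can produce sequences like the one in the remark, and it can time them using the states of the projects. A constant guarantee nevertheless survives.

**Theorem 4.3.** *For every discount factor, every penalty $\chi$ and every stock $n$,*

$$J_\chi(n)\ge(2-2\log2)\,\overline V_\chi(n)\ge(2-2\log2)\,V_\chi(n).$$

*The constant in the first inequality cannot be increased, even for the entropy penalty.*

*Proof.* Fix $n$ and write $\overline V=\overline V_\chi(n)$. If $\int_0^\infty(1-B_n(\lambda,\alpha))\,d\lambda\ge\overline V$, then Lemma 3.3 with $F=Q=1$ gives $J_\chi(n)\ge\overline V$. Otherwise we can choose $\ell\in(0,\overline V]$ such that

$$\ell+\int_\ell^\infty\big(1-B_n(\lambda,\alpha)\big)\,d\lambda=\overline V.\tag{4.2}$$

(1) *A constraint on nature.* The ratio $(1-\delta^\tau)/(1-\delta)$ is nondecreasing in $\delta$. With $\delta=\alpha Q_q(\lambda)$, this gives

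$$1-D_q=\frac{1-\mathbb E_qB_w(\lambda,\delta)}{1-\delta}\le\frac{1-\mathbb E_qB_w(\lambda,\alpha)}{1-\alpha},\qquad D_q\big(1-B_n(\lambda,\delta)\big)\le1-B_n(\lambda,\alpha).$$

The two left sides add up to the integrand of (3.4). We use these bounds for $\lambda\ge\ell$. Together with (4.2) and $\overline V\le\chi(q)+V(n,q)$, they show that every $q$ satisfies

$$\chi(q)+\frac1{1-\alpha}\int_\ell^\infty\big(1-\mathbb E_qB_w(\lambda,\alpha)\big)\,d\lambda\ge\int_0^\ell B_n(\lambda,\alpha Q_q)D_q\,d\lambda.\tag{4.3}$$

(2) *Choice of $F$ and $Q$.* Put $\sigma(f)=2\sqrt f-f$. By the arithmetic–geometric mean inequality,

$$\frac1{1+h}+hf\ge\sigma(f)\qquad\text{for }h\ge0.\tag{4.4}$$

Let $\Lambda_j=[\ell\alpha^j,\ell\alpha^{j-1})$ for $j\ge1$. Starting from $f_0=1$, choose $f_j\in(0,f_{j-1}]$ such that

$$f_{j-1}-f_j=(1-\alpha)\,b_j\,\sigma(f_j),\qquad b_j=\frac1{|\Lambda_j|}\int_{\Lambda_j}B_n\Big(\lambda,\frac{\alpha f_j}{f_{j-1}}\Big)\,d\lambda.\tag{4.5}$$

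A solution exists by continuity: the left side of the first equation is larger than the right at $f_j=0$, and is not larger at $f_j=f_{j-1}$. Set $F=f_j$ and $Q=f_j/f_{j-1}$ on $\Lambda_j$, and set $F=Q=1$ on $[\ell,\infty)$. Then $F(\lambda)=Q(\lambda)F(\lambda/\alpha)$, and $b_j$ is the average of $\beta_n$ over $\Lambda_j$.

(3) *Verification of (3.6).* Fix $m$ and $q$. The function $\beta_m$ is at most $B_m(\ell,\alpha)$ below $\ell$ and at least $B_m(\ell,\alpha)$ above $\ell$. Multiply (4.3) by this number, which lies in $[0,1]$. Since $\chi\ge0$, the left side of (3.6) is at least $\int_0^\ell\beta_mR\,d\lambda$, where

$$R=B_n(\lambda,\alpha Q_q)D_q+\frac{f_{j-1}}{1-\alpha}\big(Q-\mathbb E_q\beta_w\big)\qquad\text{on }\Lambda_j.$$

Write $p=Q_q(\lambda)$. If $p\le Q$, then $R\ge0$ by (3.1). If $p>Q$, then $\mathbb E_q\beta_w\le p$ and $B_n(\lambda,\alpha p)\ge\beta_n$. In that case put $h=\alpha(1-p)/(1-\alpha)$, so that $D_q=p/(1+h)$ and $(1-p)/(1-\alpha)\ge ph$. By (4.5), (4.4) and $\beta_n\le1$,

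$$\begin{aligned}R&\ge\frac{p\beta_n}{1+h}+\frac{(1-p)f_j-p(f_{j-1}-f_j)}{1-\alpha}\\&\ge p\Big(\frac{\beta_n}{1+h}+hf_j-b_j\sigma(f_j)\Big)\ \ge\ p\,\sigma(f_j)(\beta_n-b_j).\end{aligned}$$

In both cases $\beta_mR\ge\sigma(f_j)\,\omega\,(\beta_n-b_j)$, where $\omega=\beta_mQ_q\mathbf 1\{Q_q>Q\}$. Since $Q$ is constant on $\Lambda_j$, both $\omega$ and $\beta_n$ are nondecreasing there. Chebyshev's integral inequality gives $\int_{\Lambda_j}\omega(\beta_n-b_j)\,d\lambda\ge0$, so (3.6) holds. Lemma 3.3 and (4.2) now yield

$$J_\chi(n)\ge\overline V-\ell\,(1-\alpha)\sum_{j\ge1}\alpha^{j-1}b_jf_j.\tag{4.6}$$

(4) *Bounding the sum.* The function $\phi(y)=(2-y^{-1/2})^2$ increases from $0$ to $1$ on $[1/4,1]$ and satisfies $y\phi'=\sigma(\phi)$. Define $H$ on $[0,1]$ by

$$H(\phi(y))=\frac1y\int_{1/4}^y\phi(\lambda)\,d\lambda.$$

Then $H\ge0$, $H(1)=2\log2-1$, and $H(f)+\sigma(f)H'(f)=f$. In particular $H'\le f/\sigma\le\sqrt f$. Differentiating gives $\sigma H''=1-H'/\sqrt f\ge0$, so $H$ is convex. By convexity and (4.5),

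$$H(f_{j-1})\ge H(f_j)+(1-\alpha)b_j\big(f_j-H(f_j)\big)\ge\alpha H(f_j)+(1-\alpha)b_jf_j.$$

Multiplying by $\alpha^{j-1}$ and summing gives $(1-\alpha)\sum_j\alpha^{j-1}b_jf_j\le2\log2-1$. Since $\ell\le\overline V$, the stated inequalities follow from (4.6).

(5) *Sharpness.* Fix $y_0\in(1/4,1)$. On $[y_0,1]$ we now write

$$a(y)=2-y^{-1/2},\qquad h=\frac{1-a}{a},\qquad c(y)=\int_y^1a\,d\lambda,\qquad\Gamma(y)=1-\int_y^1a^2\,d\lambda.$$

Comparing derivatives and the values at $y=1$ shows that

$$\Gamma(y)=y\Gamma'(y)+c(y)+\int_y^1h\,\Gamma'\,d\lambda.\tag{4.7}$$

Let $\alpha=y_0^{1/N}$, $\varepsilon=1-\alpha$, $\theta=\varepsilon^{-1/2}$ and $\eta=\varepsilon^{1/8}$, and let $N\to\infty$. All error terms below depend only on $y_0$ and $N$.

To the states of Definition 4.1 we add an absorbing state that pays $0$, and a *ticket* that pays $2$. When operated, a ticket either *wins* and becomes a safe project of level above $y_0$, or moves to the worthless state. For each level $y$, it wins a level above $y$ with probability $\varepsilon h(y)/\eta$.

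Under the nominal law $\rho$, a batch contains one ticket with probability $\eta$ and none otherwise. Independently, it contains either no pair or one pair of level above $y_0$. For each level $y$, it contains a pair above $y$ with probability $c(y)/\theta$. The stock is the pair of level $y_0$, and $\chi=\theta I(\cdot\|\rho)$.

*We first show that $\overline V\ge1-o(1)$.* It suffices to consider laws $q$ with $\chi(q)\le1$. By Pinsker's inequality, a ticket then arrives with probability $(1+o(1))\eta$. Let $y$ be the lowest level for which the event $E$ that a pair above $y$ arrives has $q(E)<\varepsilon^{3/4}$. Applying (2.2) to $f=\theta\varepsilon^{-1/8}\mathbf 1_E$ gives

$$\chi(q)\ge\big(1-e^{-\varepsilon^{-1/8}}\big)c(y)-\varepsilon^{1/8}=c(y)-o(1).$$

Let the player operate each ticket on arrival, and otherwise the best safe project. Suppose that a safe project above level $\lambda$ is obtained with probability $p$ at each stage. Then the normalized discounted time spent without one is at most $\varepsilon/(\varepsilon+\alpha p)$.

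For $\lambda<y_0$ the stock already contains such a project. For $y_0\le\lambda<y$ we have $p\ge\varepsilon^{3/4}$, so this time is $o(1)$. For $y\le\lambda<1$ the tickets give $p\ge(1-o(1))\varepsilon h(\lambda)$, so it is at most $a(\lambda)+o(1)$. Hence

$$V(n,q)\ge y+\int_y^1(1-a)\,d\lambda-o(1)=1-c(y)-o(1).$$

Adding $\chi(q)$ proves the claim.

*We next show that $J_\chi(n)\le\Gamma(y_0)+o(1)$.* Let $Y_t$ be the highest level present before the batch of stage $t$. Call the stage *ordinary* if an investment has that level. At an ordinary stage, nature conditions $\rho$ on there being no pair above $Y_t$, at a penalty of $c(Y_t)+o(1)$. At any other stage, nature delivers exactly the pair of level $Y_t$, at a penalty of $O(\theta\log(1/\varepsilon))$.

The Gittins policy operates each ticket on arrival, and otherwise the most advanced investment. Thus, at an ordinary stage with $Y_t=y<1$,

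$$\mathbb E\,\Gamma(Y_{t+1})=\Gamma(y)+\varepsilon\Big(y\Gamma'(y)+\int_y^1h\,\Gamma'\,d\lambda+o(1)\Big),$$

and the expected reward is $2\eta=o(1)$. By (4.7), conditionally on the past,

$$\varepsilon\,\mathbb E\big[r(u_t)+\chi(q_t)\big]+\alpha\,\mathbb E\,\Gamma(Y_{t+1})\le\Gamma(Y_t)+o(\varepsilon).\tag{4.8}$$

This also holds at an ordinary stage with $Y_t=1$, where the expected reward is $1+\eta$ and the penalty is $0$. At the other stages, (4.8) holds with error $O(\varepsilon\theta\log(1/\varepsilon))=o(1)$. Such a stage must directly follow a winning ticket, which has probability $O(\varepsilon)$. So (4.8) holds in expectation at every stage. Summing with weights $\alpha^t$ gives $J_\chi(n)\le\Gamma(y_0)+o(1)$.

Finally, $\Gamma(y_0)\to2-2\log2$ as $y_0\downarrow1/4$. □

**Remark.** *In proving the inequalities of Theorems 4.2 and 4.3, we bounded $V(n,q)$ only through Lemma 3.2. Both therefore remain true, with the same sharp constants, when $V(n,q)$ is replaced by the reward of a player who sees all future arrivals.*

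## 5 Extension and Conjecture

### 5.1 Tax Problem

In the tax problem of Varaiya, Walrand and Buyukkoc [12], considered also in [16, Section 5.1], every project that is not operated costs $\pi(x)$ per stage. Assume that the batches take finitely many values and that

$$\pi(u)\ge\alpha\,\mathbb E\,\pi(u')\qquad\text{for all }u.\tag{5.1}$$

This holds, for example, for jobs that carry a constant nonnegative holding cost until they are completed. Define the *saving* of a policy as its expected payoff minus that of never operating any project. In the robust problem, each of these two payoffs includes the penalties and is evaluated against its own worst case.

**Corollary 5.1.** *Assume (5.1), and let $r(u)=(\pi(u)-\alpha\mathbb E\pi(u'))/(1-\alpha)$. Under every fixed arrival law, the Gittins policy for $r$ obtains at least $1/K$ of the optimal saving. For every penalty, it obtains at least $2-2\log2$ of the optimal robust saving.*

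*Proof.* Put $\psi(q)=\chi(q)-\mathbb E_q[\pi\cdot w]/(1-\alpha)$. Summation by parts, as in [12], shows that the normalized payoff is

$$-\pi\cdot n+(1-\alpha)\,\mathbb E\sum_t\alpha^t\big(r(u_t)+\psi(q_t)\big).$$

Never operating a project yields $-\pi\cdot n+\inf\psi$. The saving is therefore the value of (2.1) with rewards $r\ge0$ and penalty $\psi-\inf\psi\ge0$. Theorems 4.2 and 4.3 apply. □

### 5.2 Conjecture

Theorem 4.3 is sharp for $\overline V_\chi$. We have not determined the best constant for the smaller game value $V_\chi$, but the next result confines it to the interval $[0.613,0.633]$.

**Proposition 5.2.** *The infimum of $J_\chi/V_\chi$ over problems with the entropy penalty is at most $1-1/e$.*

*Proof.* Use the states of Definition 4.1 with $\alpha=N/(N+1)$, $\theta=1/N$ and no stock. Under $\rho$, each batch is one pair, and for each level $y$ its level is at most $y$ with probability $e^{-(1-y)/\theta}$.

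By (2.2), the expected level plus the penalty is at least $1-\theta\log(N+1)$ under every law. Operating the safe project that has just arrived therefore guarantees $V_\chi\ge\alpha(1-\theta\log(N+1))$, which tends to $1$.

Against the Gittins policy, let nature condition at each stage $t<N$ on the level being at most $\alpha^{N-t}$, and use $\rho$ afterwards. The penalty at stage $t<N$ is $1-\alpha^{N-t}$, and no reward is earned before stage $N$. Hence

$$J_\chi\le\alpha^N+(1-\alpha)\sum_{t<N}\alpha^t\big(1-\alpha^{N-t}\big)=1-\alpha^{N+1},$$

which tends to $1-1/e$. □

The extremal example for Theorem 4.3 relies on winning tickets. In the game, nature can react to these whichever policy the player uses, so that example does not settle the question. This leads us to the following conjecture.

**Conjecture 5.3.** *For every penalty and every stock, $J_\chi(n)\ge(1-1/e)\,V_\chi(n)$.*

Our proofs use the fact that the transition probabilities are trusted. They do not cover a nature that perturbs transitions and arrivals together.
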